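# The Complexity of a Primal-Dual Large-update Interior-point Algorithm for Semi-definite Optimization Based on a Steep Parametric Kernel Function

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao and Zhang analysed a large-update interior-point method for semi-definite optimization whose kernel function has a parameter $1\le p<2$, and found that larger $p$ is better. We ask what happens when $p$ is very large, so that the kernel function is no longer convex. Fix the barrier update parameter, let the order $n$ be large, let the proximity threshold satisfy $1\le\tau\le n$, and start on the central path. For $p\ge n$ and accuracy $\epsilon\le1$ we give an explicit step size with iteration bound

$$O\Big(\min\Big\{(np)^{1/3},\frac n{\sqrt\tau}\Big\}\log\frac n\epsilon\Big).$$

An explicit problem shows that no choice of positive step sizes improves this bound by more than a factor $O(\log^2\frac n\epsilon)$. If $p\ge n^2\log\frac n\epsilon$ and $\tau\ge\log^2\frac n\epsilon$, the bound is optimal up to a constant. For $\tau=n$ it equals $O(\sqrt n\log\frac n\epsilon)$.

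**Keywords** Semi-definite optimization, Kernel function, Interior-point algorithm, Large-update method, Lower bound

## 1. Introduction

This paper concerns large-update primal-dual interior-point methods (IPMs) for the semi-definite optimization (SDO) problem

$$(P)\qquad \min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\}$$

and its dual

$$(D)\qquad \max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\},$$

where $C,A_i\in S^n$ and the $A_i$ are linearly independent.

Peng, Roos and Terlaky [10] replaced the logarithmic barrier by self-regular kernel functions, and Bai, El Ghami and Roos [3] extended the analysis to eligible kernel functions. For a barrier term of degree $q$ the large-update bound is $O(qn^{(q+1)/(2q)}\log\frac n\epsilon)$. Its best value, $O(\sqrt n\log n\log\frac n\epsilon)$, is to our knowledge the best published bound for this algorithmic scheme. The order $\sqrt n\log\frac n\epsilon$ is attained by other long-step schemes, including potential reduction [5] and the wide-neighborhood methods of Ai and Zhang [1] and Li and Terlaky [6].

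On the negative side, Todd and Ye [11] proved an $\Omega(n^{1/3})$ lower bound for long-step methods in linear optimization (LO). Allamigeon et al. [2] proved an exponential lower bound for LO problems with very large coefficients.

Generalizing a function of Zhang [12], Zhao and Zhang [13] introduced

$$\psi(t)=\frac{t^2-1}{2}-(t-1)e^{p(\frac1t-1)},\qquad t>0.\tag{1}$$

For $1\le p<2$ they obtained the bound $O(p^{-1}\sqrt n(\log n)^2\log\frac n\epsilon)$. Both this bound and their experiments favor the largest admissible $p$. It is therefore natural to ask whether $p$ can ever be too large, provided that the step size is chosen well. The usual tools do not apply, because (1) is not convex for $p\ge30$.

We answer the question for $p\ge n$. Put

$$L=\log\frac n\epsilon,\qquad N=\min\Big\{(np)^{1/3},\frac n{\sqrt\tau}\Big\}.\tag{2}$$

Under the assumptions in the abstract, $O(NL)$ iterations suffice (Theorem 5.5). Moreover, $\Omega(N/L)$ iterations can be necessary, even if the step sizes are chosen with full knowledge of the problem (Theorem 6.4 and Corollary 6.5).

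Thus the cost of steepness grows like $p^{1/3}$, and then stops growing at a level set by the threshold. For $p\ge n^2L$, a constant threshold forces $\Omega(n)$ iterations, whereas $\tau=n$ permits $O(\sqrt nL)$. The latter bound is smaller than that of [10] by a factor $\log n$.

The following heuristic explains (2). Above a layer of width about $1/p$ around $t=1$ we have $\psi'(t)\approx t$, which gives the primal-dual affine-scaling direction [7]. If one barrier update takes $T$ steps, second-order errors can lower the scaled eigenvalues by $n/T$ in total. Shared unevenly among $T$ eigenvalues, this loss produces depths of order $n/T^2$ and gaps of order $n/T^3$. These eigenvalues must be raised if their depths exceed $\tau/n$. They must be raised separately if their gaps exceed $1/p$.

The paper is organized as follows. Section 2 describes the spectrum after one step, and Section 3 recalls the algorithm. Section 4 gives the properties of (1). The upper bound is proved in Section 5 and the lower bound in Section 6. Section 7 contains concluding remarks.

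We use the following notation. $S^n$ is the space of real symmetric $n\times n$ matrices, $A\bullet B=\mathrm{Tr}(AB)$, $\|\cdot\|$ is the Frobenius norm, and $E$ is an identity matrix. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. Throughout, $\theta\in(0,1)$ is fixed, $1\le\tau\le n$, $0<\epsilon\le1$, and $n\ge n_0(\theta)$ is sufficiently large. Constants in $O$, $\Omega$ and $\Theta$ depend only on $\theta$.

## 2. Preliminaries

Let $(X,S)$ be strictly feasible and $\mu>0$. The Nesterov-Todd scaling [8, 9] uses the matrix $P\succ0$ with $PSP=X$. Put

$$D=P^{1/2},\qquad V=\mu^{-1/2}D^{-1}XD^{-1}=\mu^{-1/2}DSD.$$

Then $V^2$ is similar to $XS/\mu$. Let $v_1,\dots,v_n$ be the eigenvalues of $V$. The proximity function is $\Psi(V)=\sum_i\psi(v_i)$, and $\psi'(V)$ is defined by applying $\psi'$ to the eigenvalues.

Let $\mathcal L=\{H\in S^n:A_i\bullet H=0\text{ for all }i\}$. The search direction is the unique solution of

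$$\Delta X\in\mathcal L,\qquad \Delta S\in\mathcal L^\perp,\qquad \Delta X+P\Delta SP=-\sqrt\mu\,D\psi'(V)D.\tag{3}$$

Its scaled components $D_X=\mu^{-1/2}D^{-1}\Delta XD^{-1}$ and $D_S=\mu^{-1/2}D\Delta SD$ satisfy

$$D_X+D_S=-\psi'(V),\qquad D_X\bullet D_S=0.$$

A step of size $\alpha$ gives $X_+=X+\alpha\Delta X$, $S_+=S+\alpha\Delta S$ and a new scaled matrix $V_+$. In place of the exponential convexity used in [13], we use the following inequality.

**Theorem 2.1** (Bhatia and Kittaneh [4]) For real $n\times n$ matrices $F$ and $G$, the $j$th largest singular value of $F^TG$ is at most $\frac12\lambda_j(FF^T+GG^T)$.

**Lemma 2.2** Let $\alpha=2s>0$ and $\tilde v_i=v_i-s\psi'(v_i)$. If $s\|\psi'(V)\|<\min_i\tilde v_i$, then $X_+,S_+\succ0$, and the eigenvalues $v_i^+$ of $V_+$ can be numbered so that

$$(v_i^+)^2=\tilde v_i^2-e_i,\qquad e_i\ge0,\qquad \sum_ie_i=s^2\|\psi'(V)\|^2.$$

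*Proof* Put $M=V-s\psi'(V)$ and $W=s(D_X-D_S)$. Orthogonality gives $\|W\|=s\|\psi'(V)\|$. Hence $V+\alpha D_X=M+W$ and $V+\alpha D_S=M-W$ are positive definite.

The eigenvalues of $V_+$ are the singular values of $(M+W)^{1/2}(M-W)^{1/2}$. Theorem 2.1 gives $\lambda_j(V_+)\le\lambda_j(M)$ for all $j$. Finally,

$$\mathrm{Tr}(V_+^2)=\mathrm{Tr}\big((M+W)(M-W)\big)=\mathrm{Tr}(M^2)-\|W\|^2.\qquad\square$$

In LO the same formula holds with $e_i=W_{ii}^2$. So a step in SDO changes the spectrum as a step in LO does, whatever the kernel function.

## 3. A generic primal-dual algorithm for SDO

We study the algorithm of [13]. We start it on the central path, as is done in the numerical example there.

**Algorithm 1**

```
Input: threshold τ; accuracy ε; update parameter θ;
       a strictly feasible pair (X, S) with XS = E.
μ := 1
while nμ ≥ ε do                          (outer iteration)
    μ := (1 − θ)μ
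    while Ψ(V) > τ do                    (inner iteration)
        solve (3) and choose a step size α > 0
        (X, S) := (X, S) + α(ΔX, ΔS)
    end
end
```

A *run* is an execution in which all iterates are strictly feasible. We impose no other condition on the step sizes. In particular, $\Psi$ may increase.

We count inner iterations, which we also call steps. The number $K$ of outer iterations is $O(L)$. At all times $\mu\ge(1-\theta)e^{-L}$, and at termination $\mu<e^{-L}$ and $\Psi(V)\le\tau$.

## 4. Properties of the Kernel (Barrier) Function

Assume $p\ge5$ in this section, and write $x=x(t)=p(1/t-1)$. Then

$$\psi(t)=\tfrac12(t-1)^2+(1-t)(e^x-1),\tag{4}$$

$$\psi'(t)=t-\Big(1+\frac xt\Big)e^x=t\,(1-r(t)),\qquad r(t):=\frac{(t+x)e^x}{t^2}.\tag{5}$$

Also $\psi''(t)=1+pt^{-3}(2+x)e^x$. At $x=-3$ this equals $1-p(1-3/p)^3e^{-3}$, which is negative for $p\ge30$.

**Lemma 4.1**

(a) On $(0,1]$ we have $r(t)\ge e^x$ and $-\psi'(t)\ge xe^x$. Both $-t\psi'(t)$ and $-\psi'(t)$ are decreasing there.

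(b) On $[1,\infty)$ we have $1-e^x\le\psi'(t)\le t+e^{-2}$ and $|r(t)|\le e^{x/2}$. Moreover, $r\le0$ on $[1+2/p,\,p/2]$ and $r>0$ on $[p,\infty)$.

(c) We have $\psi(t)\ge\frac12(t-1)^2$ for all $t$, $\psi(t)\ge p\log^2t$ for $t\le1$, and $\psi(t)\ge\frac12(t-1)$ for $t\ge1+2/p$. If $|t-1|\le\frac1{2p}$, then $\psi(t)\le1/p$.

(d) Put $\bar r(t)=r(t)$ for $t\le1$ and $\bar r(t)=e^{x/2}$ for $t\ge1$. Then $|r|\le\bar r$, and

$$\bar r(t)\ge e^{\frac p2(\frac1t-\frac1{t'})}\,\bar r(t')\qquad\text{for }t\le t'.$$

*Proof* Part (a) follows from (5), since $-t\psi'(t)=(t+x)e^x-t^2$ and $t+x$ decreases on $(0,1]$.

For $t\ge1$ we have $\psi'(t)=t+(|x|/t-1)e^{-|x|}$. The inequalities in (b) follow from $(|x|-1)e^{-|x|}\le e^{-2}$ and $\max\{1,|x|\}\le e^{|x|/2}$. The sign of $r$ is that of $t^2-pt+p$, which gives the rest of (b).

Both terms in (4) are nonnegative. For $t\le1$ the second is at least $p(1-t)^2/t\ge p\log^2t$. For $t\ge1+2/p$ we have $x\le-1$. For $|t-1|\le\frac1{2p}$ we have $|x|<0.56$, so $|e^x-1|<1$. This proves (c).

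Part (d) follows from (a), (b) and the fact that $\bar r(t)e^{-x/2}$ is non-increasing. $\square$

Where $r<0$, an eigenvalue descends faster than under affine scaling. We compensate for this by modifying the logarithm. Define

$$\kappa(t)=2\sup_{u\ge t}\max\{-r(u),0\},\qquad \phi(t)=\int_1^t\frac{1-\kappa(u)}u\,du.$$

**Lemma 4.2** The function $\kappa$ is non-increasing, $0\le\kappa\le\frac13$, and $\int_1^\infty\kappa(u)\,du/u=O(1/p)$. For $t>0$ and $0<s\le\frac14$,

$$\phi(t-s\psi'(t))\ge\phi(t)+\log(1-s).\tag{6}$$

*Proof* Monotonicity is clear. By Lemma 4.1, $\kappa\le2e^{-2}$ everywhere, $\kappa\le2e^{x/2}$ on $[1,\infty)$, and $\kappa=0$ on $[p,\infty)$. So the integral is at most

$$2\int_1^2e^{-p(u-1)/4}\,du+2e^{-p/4}\log p=O(1/p).$$

Put $\tilde t=t-s\psi'(t)=t(1-s+sr(t))$ and $\ell=-\log(1-s)$. If $r(t)\ge0$, then $\tilde t\ge(1-s)t$, and (6) follows from $0<t\phi'(t)\le1$. If $r(t)=-a<0$, then $a\le e^{-2}$ and

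$$\log(t/\tilde t)\le\ell+2sa\le(1+2a)\ell.$$

Since $\kappa\ge2a$ on $[\tilde t,t]$, we obtain $\phi(t)-\phi(\tilde t)\le(1-2a)(1+2a)\ell\le\ell$. $\square$

## 5. Analysis of the Algorithm for SDO

Assume $p\ge n$ throughout this section. Put

$$\beta=(1-\theta)^{-1/2},\qquad h=\frac{\theta n}{8N^2}.$$

From (2) we obtain $\sqrt n\le N\le n$ and

$$\frac\theta{8n}\le h\le\frac\theta8,\qquad ph\ge\frac{\theta N}8\ge2,\qquad 1\le\sqrt\tau\le\frac{8Nh}\theta,\qquad \beta\ge1+4h.\tag{7}$$

The step size uses an auxiliary number $U$ and a small constant $c=c(\theta)\le\theta/100$. Initially $U=1$. Immediately after each $\mu$-update we set $U=\max\{\lambda_1(V),\beta\}$. We always take $\alpha=2s$, and each inner loop has up to two phases.

**Phase I.** Take

$$s=\frac c{N+R/h},\qquad R=\sum_{v_i<1}\frac{|\psi'(v_i)|}{v_i},\qquad U_+=(1-s)U.\tag{8}$$

**Phase II.** This phase starts at the first iterate with $U\le1+2h$ and $\lambda_n(V)\ge1-\frac{3\log n}p$, and lasts until the inner loop ends. Take

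$$s=\frac c{p\Gamma},\qquad \Gamma=\max\{2,\max_i|\psi'(v_i)|\},\qquad U_+=\max\Big\{(1-s)U,\ 1+\frac2p\Big\}.\tag{9}$$

In either phase the inner loop ends as soon as $\Psi(V)\le\tau$.

Call $U$ *valid* if $U\ge\max\{1,\lambda_1(V)\}$. We measure progress by

$$\Phi=\sum_{i=1}^n(\log U-\phi(v_i)).$$

It is initially zero, and it is nonnegative whenever $U$ is valid. It is modelled on the centrality term of the Tanabe-Todd-Ye potential used in [5], with the mean replaced by an upper bound for the spectrum.

**Lemma 5.1** Suppose that $U$ is valid and $\Psi(V)\le\tau$ before a $\mu$-update. The update multiplies $U$ by at most $\beta$ and increases $\Phi$ by at most $O(Nh)$. Afterwards $U$ is valid, $U=O(\sqrt n)$, $U\le p/2$, $\|V\|^2=O(n)$ and $\Phi=O(n\log n)$.

*Proof* Before the update, Lemma 4.1(c) and the Cauchy-Schwarz inequality give

$$\|V\|\le\sqrt n+\sqrt{2\tau},\qquad \sum_{v_i<1}\log\frac1{v_i}\le\sqrt{\frac{n\tau}p}\le\sqrt\tau.$$

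The update multiplies $V$ by $\beta$. This gives every assertion except the one on the increase of $\Phi$. By Lemma 4.2 and (7), that increase is at most

$$\sum_i\int_{v_i}^{\beta v_i}\frac{\kappa(u)}u\,du\le O(n/p)+\tfrac13\sqrt\tau=O(Nh).\qquad\square$$

**Lemma 5.2** Put $\lambda=\min\{1,\lambda_n(V)\}$ and $Q=s^2\|\psi'(V)\|^2/\lambda^2$. If $s\le\frac14$ and $Q\le\frac1{16}$, then the step is strictly feasible. If also $U_+=(1-s)U$, then

$$\Phi_+-\Phi\le4Q-\frac23\sum_{v_i<1}\log\frac{\tilde v_i}{v_i}.$$

*Proof* Lemma 4.1 gives $\tilde v_i\ge\lambda/2$, so Lemma 2.2 applies. Since $e_i/\tilde v_i^2\le\frac14$,

$$\sum_i\big(\phi(\tilde v_i)-\phi(v_i^+)\big)\le-\frac12\sum_i\log\Big(1-\frac{e_i}{\tilde v_i^2}\Big)\le4Q.$$

For $v_i\ge1$ apply (6). For $v_i<1$ use $\phi(\tilde v_i)-\phi(v_i)\ge\frac23\log(\tilde v_i/v_i)$ and $U_+\le U$. $\square$

**Lemma 5.3** If $c$ is sufficiently small, each step of Phase I is strictly feasible, keeps $U$ valid and at least $1+\frac32h$, and satisfies

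$$\Phi_+-\Phi\le sNh-\tfrac14sR.\tag{10}$$

*Proof* We use induction within one inner loop, and prove in addition that $\sum_i\max\{v_i,2\}^2$ does not increase. By (7) and (8), $s\le c/N\le h/8$ and $sR\le ch$.

By Lemma 4.1(b), Lemma 5.1 and the induction hypothesis, $\sum_{v_i\ge1}\psi'(v_i)^2=O(n)$. For $v_i<1$, Lemma 4.1(a) gives $v_i|\psi'(v_i)|\le\lambda|\psi'(\lambda)|\le\lambda^2R$. Therefore

$$\sum_{v_i<1}\psi'(v_i)^2\le\lambda^2R^2.$$

Also $s/\lambda\le2c/N$. This is clear if $\lambda\ge\frac12$. Otherwise it follows from $sR\le ch$ and $\lambda R\ge|\psi'(\lambda)|\ge p\ge N$. Hence

$$Q\le c^2h^2+O(c^2n/N^2)\le C_1c^2h=C_1c\,(sNh+sR),$$

where $C_1$ depends only on $\theta$. Choose $c$ with $4C_1c\le\frac1{12}$. Then Lemma 5.2 applies. Since $\log(1+z)\ge z/2$ on $[0,1]$, the term subtracted in that lemma is at least $sR/3$. This proves (10).

Next, $U_+\ge(1+\frac32h)(1-\frac h8)\ge1+h$. By Lemma 4.1 and $U\le p/2$,

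$$\tilde v_i\le\begin{cases}(1-s)v_i,&v_i\ge1+2/p,\\ v_i,&1\le v_i<1+2/p,\\ 1+ch,&v_i<1.\end{cases}\tag{11}$$

Since $v_i^+\le\tilde v_i$, the number $U_+$ is valid and $\sum_i\max\{v_i,2\}^2$ does not increase.

It remains to improve the lower bound on $U_+$. Sum over the steps of this inner loop, including the present one. Since $U_+\ge1$, we have $\sum s=O(\log n)$. Since $\Phi_+\ge0$, inequality (10) and Lemma 5.1 give $\sum sR=O(n\log n)$.

A step of Phase I that starts with $U\le1+2h$ has $\lambda_n(V)<1-\frac{3\log n}p$, and hence $R\ge n^3-1$. The values of $s$ in all such steps therefore sum to $O(n^{-2}\log n)\le h/8$. Thus

$$U_+\ge(1+2h)(1-h/8)^2\ge1+\tfrac32h.\qquad\square$$

**Lemma 5.4** Phase II is strictly feasible, keeps $U$ valid and non-increasing, ends after $O(N)$ steps, and increases $\Phi$ by at most $O(1)$ in total.

*Proof* As long as $\lambda_n(V)\ge\frac34$, Lemma 2.2, rule (9) and $p\ge n$ give strict feasibility and

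$$|\tilde v_i-v_i|\le\frac cp,\qquad \sum_ie_i\le\frac{c^2}p,\qquad \tilde v_i-\frac{2c^2}p\le v_i^+\le\tilde v_i.$$

Validity of $U$ follows from (11), with $1+c/p$ in the last line. We claim that

$$\lambda_n(V_+)\ge\min\Big\{\lambda_n(V)+\frac c{34p},\ 1-\frac1{2p}\Big\},\tag{12}$$

so that in particular $\lambda_n(V)\ge\frac34$ persists.

No eigenvalue falls by more than $2c/p$. So we need only consider eigenvalues with $v_i<1-\frac1{4p}$ and $v_i<\lambda_n(V)+\frac1{8p}$. For these, $x=x(v_i)\ge\frac14$ and $x(\lambda_n(V))\le x+\frac12$. By (5) and Lemma 4.1,

$$\Gamma\le(2+2x)e^{x+1/2}\le17xe^x\le17|\psi'(v_i)|.$$

Thus $v_i^+\ge v_i+\frac c{17p}-\frac{2c^2}p$, which proves (12).

Consequently, after $O(\log n)$ steps we have, and retain,

$$\lambda_n(V)\ge1-\frac1{2p}.\tag{13}$$

From then on $\Gamma\le5$. Since $\psi(t)\le(t^2-1)/2\le3h$ on $[1,1+2h]$, we also have $\Psi(V)\le3nh+n/p\le4nh$. If $N=n/\sqrt\tau$, this is at most $\tau$ and the loop has ended.

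Otherwise $ph=\theta N/8$. Since $s\ge c/(5p)$, the number $U$ reaches $1+2/p$ within $O(N)$ further steps. On $[1,1+2/p]$, Lemma 4.1(b) gives $\psi'(t)\ge p(t-1)/6$. Hence, from then on,

$$\lambda_1(V_+)-1\le\max\{(1-c/30)(\lambda_1(V)-1),\ c/p\}.$$

After $O(1)$ more steps all $|v_i-1|\le\frac1{2p}$, and so $\Psi(V)\le n/p\le\tau$.

Finally consider $\Phi$. If $U$ never reaches $1+2/p$, Lemma 5.2 bounds the total increase by $O(N/p)=O(1)$. Suppose that it does. Since $U$ starts above $1+h$ and falls by at most $c/p$ per step, this takes at least $ph-2=\Omega(\sqrt n)$ steps. By then (13) holds, so the final value of $\Phi$ is $O(n/p)=O(1)$. $\square$

**Theorem 5.5** Let $p\ge n\ge n_0(\theta)$, $1\le\tau\le n$ and $0<\epsilon\le1$. Algorithm 1, started with $XS=E$ and using (8) and (9), terminates after

$$O\Big(\min\Big\{(np)^{1/3},\frac n{\sqrt\tau}\Big\}\log\frac n\epsilon\Big)$$

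inner iterations. Its output is strictly feasible and satisfies $X\bullet S\le6\epsilon$.

*Proof* Consider any finite initial part of the run, and let the sums below range over its Phase I steps. Each such step lowers $\log U$ by at least $s$. Each update raises it by at most $\log\beta$, and $U\ge1$. Hence $\sum s\le K\log\beta$.

Since $\Phi$ starts at zero and stays nonnegative, Lemmas 5.1, 5.3 and 5.4 together with (7) give

$$\tfrac14\sum sR\le Nh\sum s+O(KNh)=O(KNh).$$

By (8), the number of Phase I steps is

$$\frac1c\sum\Big(sN+\frac{sR}h\Big)=O(KN).$$

Lemma 5.4 gives the same bound for Phase II, and $K=O(L)$. At termination,

$$X\bullet S=\mu\|V\|^2\le\mu(\sqrt n+\sqrt{2\tau})^2\le6\epsilon.\qquad\square$$

## 6. A Worst-case Example

In this section $p\ge1$ is arbitrary. Put

$$B=\min\Big\{n,\ \frac{nL}{\sqrt\tau},\ \Big(\frac{np}L\Big)^{1/3},\ \frac pL\Big\},\qquad k=\lfloor c_0B\rfloor,$$

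where $c_0=c_0(\theta)\le\frac18$ is sufficiently small. The constants in Lemmas 6.2 and 6.3 do not depend on $c_0$. Assume for now that $k\ge1$. Then $p\ge L/c_0$, so Lemma 4.1 applies.

Define

$$\eta=n^{-10},\qquad d=\frac{n-4k}{k(3k+1)},\qquad \omega_j=d(k+j),\quad j=1,\dots,k.$$

Then

$$2\sum_j\omega_j=n-4k,\qquad 1\le\frac n{8k}\le dk\le\omega_j\le2dk\le n.\tag{14}$$

Consider the affine space of block diagonal matrices

$$X=wE_{n-4k}\ \oplus\ \bigoplus_{j=1}^k\begin{pmatrix}1+\eta z_j&\sqrt{\omega_j}\,w\\ \sqrt{\omega_j}\,w&z_j\end{pmatrix}\ \oplus\ \bigoplus_{j=1}^k\begin{pmatrix}1&\sqrt\eta\,z_j\\ \sqrt\eta\,z_j&z_j'\end{pmatrix},\tag{15}$$

with free variables $w,z_j,z_j'$. The $2\times2$ blocks have determinants

$$q_j=z_j+\eta z_j^2-\omega_jw^2,\qquad q_j'=z_j'-\eta z_j^2.$$

The first family of blocks will spread the eigenvalues. The second will make very long steps infeasible.

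Let $X^0\succ0$ be the point with $w=q_j=q_j'=1$ and $z_j>0$. Let $\mathcal L$ be the direction space of (15). Let $J$ be the linear map that fixes the first block and replaces each $2\times2$ block by its adjugate. The SDO problem is defined by taking a basis $A_1,\dots,A_m$ of $\mathcal L^\perp$ in $S^n$, together with $b_i=A_i\bullet X^0$ and $C=S^0=JX^0$. Then $X^0S^0=E$.

**Lemma 6.1** Every iterate of every run satisfies $S=JX$. The eigenvalues of $V$ are $v=w/\sqrt\mu$, with multiplicity $n-4k$, and the double eigenvalues $u_j=\sqrt{q_j/\mu}$ and $u_j'=\sqrt{q_j'/\mu}$. If $\delta$ denotes the increment in a step of size $\alpha$, then

$$\begin{aligned}
\delta w&=\tfrac\alpha2w\,(r(v)-1),\\
(1+2\eta z_j)\,\delta z_j&=\alpha q_j(r(u_j)-1)+2\omega_jw\,\delta w,\\
q_j^+&=q_j(1-\alpha+\alpha r(u_j))-\omega_j(\delta w)^2+\eta(\delta z_j)^2,\\
q_j'^{+}&=q_j'(1-\alpha+\alpha r(u_j'))-\eta(\delta z_j)^2.
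\end{aligned}\tag{16}$$

*Proof* For $H\in\mathcal L$ with coordinates $\dot w,\dot z_j,\dot z_j'$, equation (14) gives

$$H\bullet JH=(n-4k)\dot w^2+2\sum_j(\eta\dot z_j^2-\omega_j\dot w^2)-2\sum_j\eta\dot z_j^2=0.$$

Since $J$ is self-adjoint, polarization yields $J\mathcal L\subseteq\mathcal L^\perp$.

Suppose that $S=JX$. We look for a solution of (3) with $\Delta S=J\Delta X$. On a $2\times2$ block $Y$ with determinant $q$ we have $P=Y/\sqrt q$ and $V=uE$, where $u=\sqrt{q/\mu}$. Differentiating $Y\,\mathrm{adj}(Y)=qE$ in the direction $\Delta Y$ and multiplying on the right by $Y/q$ gives

$$\Delta Y+P\,\mathrm{adj}(\Delta Y)P=(\dot q/q)\,Y.$$

So on this block (3) says that $\dot q=q(r(u)-1)$. On the first block it says that $2\dot w=w(r(v)-1)$.

These equations form a nonsingular triangular system in $\dot w,\dot z_j,\dot z_j'$. They therefore give the unique solution of (3). Expanding the quadratic functions $q_j$ and $q_j'$ proves (16). $\square$

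Call an index $j$ *untouched* if every step so far has satisfied

$$\alpha\,\bar r(t)\le\eta\qquad\text{for }t=u_j,\ u_j',\ v.$$

Put

$$\xi_j=\frac{q_j}{w^2},\qquad \xi_j'=\frac{q_j'}{w^2},\qquad \sigma=1-\prod\Big(1-\Big(\frac\alpha{2-\alpha}\Big)^2\Big),$$

where the product is over the steps so far. The next two lemmas concern the first $k$ steps of a run.

**Lemma 6.2** While $j$ is untouched, we have $w\le2$, $v\ge\frac13$, $z_j=O(n)$ and

$$\xi_j=1-(1+\omega_j)\sigma+O(n^{-7}),\qquad \xi_j'=1-\sigma+O(n^{-7}).\tag{17}$$

If in addition $w\le e^{-1/n}$, then

$$\sigma\ge\frac1{32}\min\Big\{1,\frac{\log^2w}k\Big\}.\tag{18}$$

*Proof* We use induction, so we may assume $w,\xi_j,\xi_j'\le2$. Then $0<z_j\le q_j+\omega_jw^2=O(n)$.

Consider a step that leaves $j$ untouched. Positivity of $q_j'^{+}$ gives $\alpha<1+\eta$. By (16), $|\delta w/w+\alpha/2|\le\eta/2$ and $|\delta z_j|=O(nw^2)$. With $\nu=(\alpha/(2-\alpha))^2$, we obtain

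$$\xi_j^+=(1-\nu)\xi_j-\nu\omega_j+O(\eta n^2),\qquad \xi_j'^{+}=(1-\nu)\xi_j'+O(\eta n^2).$$

Since $\xi_j^+>0$ and $\omega_j\ge1$, we must have $\nu<1$, that is, $\alpha<1$. Both $\xi_j+\omega_j$ and $\xi_j'$ are thus multiplied by $1-\nu\in(0,1)$, up to an error $O(\eta n^2)$. Summing at most $n$ errors gives (17).

Each step multiplies $w$ by at most $1+\eta/2$, so $w\le2$. It multiplies $w$ by at least $e^{-\alpha-\eta}\ge\frac13$, and it does not lower $w$ when $v\le1$. Since $\mu$-updates increase $v$, we get $v\ge\frac13$.

Finally, if $w\le e^{-1/n}$, then $\sum\alpha\ge\log(1/w)-k\eta\ge\frac12\log(1/w)$. Hence $\sum\nu\ge\frac14\sum\alpha^2\ge(\log^2w)/(16k)$. Now (18) follows from $\sigma\ge1-e^{-\sum\nu}$. $\square$

**Lemma 6.3** At most two indices cease to be untouched in any one step.

*Proof* Suppose that $i<j<l$ all cease to be untouched in the same step. All quantities below refer to the iterate before that step. Put $t_0=\min\{u_i,u_i',v\}$. Then

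$$\alpha\bar r(t_0)>\eta,\qquad \bar r(t_0)>\eta/4.\tag{19}$$

The first inequality holds because $\bar r$ is decreasing. The second follows from it if $\alpha\le4$. If $\alpha>4$, positivity of $w+\delta w$ forces $r(v)>\frac12$, and the second inequality again follows.

By (19), either $t_0\le1$ or $1-1/t_0\le21L/p\le21c_0$. For small $c_0$ this gives $t_0^2\le\min\{2,(1-\theta)^{-1/2}\}$. Write $t_0^2=\xi w^2/\mu$ with $\xi=\min\{\xi_i,\xi_i',1\}$. Since $\mu\le1-\theta$, at least one of $\xi$ and $w^2$ is at most $(1-\theta)^{1/4}$.

In the first case, (14) and (17) give $d\sigma=\Omega(1/k)$. In the second, (14) and (18) give $d\sigma=\Omega(n/k^3)$. So for some $c_1=c_1(\theta)>0$,

$$d\sigma\ge2\gamma,\qquad \gamma:=c_1\min\{1/k,\ n/k^3\}.$$

The definition of $k$ gives $\gamma\ge n^{-3}$ and $p\gamma\ge c_1L/c_0$.

By (17), each of $\xi_i,\xi_i',\xi_j',1$ is at least $\xi_j+\gamma$. Also $\xi_j\ge\xi_l+\gamma>n^{-3}$. It follows that $u_j\le u_j'$ and $u_j^2\le(1-\gamma)t_0^2$, whence $1/u_j-1/t_0\ge\gamma/4$. Lemma 4.1(d) now gives $\bar r(u_j)\ge e^{p\gamma/8}\bar r(t_0)$. For small $c_0$, (19) therefore yields

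$$\bar r(u_j)\ge e^{20L},\qquad \Lambda:=\alpha\bar r(u_j)\ge e^{20L}.$$

In particular $u_j<1$, so $r(u_j)=\bar r(u_j)$.

Since $r(v)\ge-1$ and $1+2\eta z_j\le2$, the first two equations of (16) give

$$\delta z_j\ge\frac{\alpha w^2}2\big(n^{-3}(r(u_j)-1)-2n\big)\ge\frac{w^2\Lambda}{4n^3}.$$

Moreover, $\alpha r(u_j')\le\Lambda$ and $w^2=\mu v^2\ge(1-\theta)e^{-L}/9$. Using $n\le e^L$ in the last equation of (16), we conclude that

$$\frac{q_j'^{+}}{w^2}\le2(1+\Lambda)-\frac{1-\theta}{144}\,e^{-17L}\Lambda^2<0.$$

This contradicts strict feasibility. $\square$

**Theorem 6.4** Let $n\ge n_0(\theta)$, $p\ge1$, $1\le\tau\le n$ and $0<\epsilon\le1$. There is an SDO problem of order $n$, with a starting pair satisfying $X^0S^0=E$, on which every terminating run of Algorithm 1 makes

$$\Omega\Big(\min\Big\{n,\ \frac{nL}{\sqrt\tau},\ \Big(\frac{np}L\Big)^{1/3},\ \frac pL\Big\}\Big)$$

inner iterations.

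*Proof* On any problem at least one step is needed, since otherwise the final value of $\Psi$ would be at least $n(\sqrt n-1)^2/2>\tau$. This settles the case $k=0$.

Let $k\ge1$, and suppose that a run on (15) terminates after fewer than $k/2$ steps. By Lemma 6.3, some index $j$ is untouched at the end.

At that point $\Psi(V)\le\tau$, so $\psi(v)\le2\tau/n$ and $\psi(u_j)\le n$. Lemma 4.1(c) and (4) give

$$v\le1+\frac{4\tau}n+\frac2p\le7,\qquad u_j\ge1-\frac1n-\frac{3L}p.$$

Indeed, if the last inequality failed, (4) would give $\psi(u_j)\ge(n^3-1)/n>n$. Therefore

$$1-\xi_j=1-\frac{u_j^2}{v^2}\le20\max\Big\{\frac\tau n,\frac Lp\Big\}.\tag{20}$$

On the other hand, $w=v\sqrt\mu\le e^{-L/4}$. By (14), (17) and (18),

$$1-\xi_j\ge2^{-12}\min\Big\{\frac nk,\frac{nL^2}{k^2}\Big\}-O(n^{-7}).$$

The definition of $k$ gives

$$\frac nk\ge\frac1{c_0},\qquad \frac{nL^2}{k^2}\ge\frac\tau{c_0^2n},\qquad \frac{nL^2}{k^2}\ge\frac n{k^3}\ge\frac L{c_0^3p}.$$

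Since $\tau/n\le1$ and $L/p\le1$, the minimum above is at least $c_0^{-1}\max\{\tau/n,L/p\}$. For small $c_0$ this contradicts (20). Hence every terminating run makes at least $k/2\ge c_0B/4$ steps. $\square$

Let $T^*$ be the number of steps in a shortest terminating run, maximized over all problems of order $n$ and all starting pairs with $X^0S^0=E$.

**Corollary 6.5** Let $p\ge n\ge n_0(\theta)$, $1\le\tau\le n$ and $0<\epsilon\le1$.

(a) $T^*=\Omega(N/L)$ and $T^*=O(NL)$.

(b) If $p\ge n^2L$ and $\tau\ge L^2$, then $T^*=\Theta\big(\frac n{\sqrt\tau}\log\frac n\epsilon\big)$.

(c) If $p\ge n^2L$ and $\tau\le L^2$, then $T^*=\Omega(n)$.

*Proof* Each of the four terms defining $B$ is at least $N/L$. If $p\ge n^2L$, then $B=\min\{n,nL/\sqrt\tau\}$ and $N=n/\sqrt\tau$. Apply Theorems 5.5 and 6.4. $\square$

## 7. Concluding Remarks

For $p\ge n$ and a central starting point, we have determined the best worst-case complexity attainable with the kernel function (1), up to a factor $O(\log^2\frac n\epsilon)$. In the range of Corollary 6.5(b) the order is exact. The improvement with $p$ observed in [13] for $1\le p<2$ does not continue indefinitely. With a constant threshold, such as the value $\tau=3$ used there, a sufficiently steep kernel forces $\Omega(n)$ iterations under every step size rule. With $\tau=n$, the same nonconvex kernel admits the bound $O(\sqrt n\log\frac n\epsilon)$.

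Our results count iterations in exact arithmetic, with one step size shared by the primal and dual variables. The upper bound does not cover $2\le p<n$ or arbitrary starting points with $\Psi\le\tau$. It would be interesting to know whether the cube-root law persists for $\sqrt n\le p<n$, and whether separate primal and dual step sizes can avoid the lower bound.
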